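# BarrierSketch: An Unbiased Sketch with Simultaneous Error Bounds for All Items of an Insertion-Only Stream

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

WavingSketch estimates frequencies without bias, but its error bound covers one item with constant probability. We show how to bound all errors at once and remain exactly unbiased. Consider an insertion-only stream, fixed in advance, of at most $N$ IDs from $[N]$. Let $\Delta_k^2$ be the sum of the squared frequencies outside the top $k$, divided by $k$.

BarrierSketch uses $O(k\log N)+\log^{O(1)}N$ bits. Its estimates are unbiased and have variance at most $\Delta_k^2$. For any constant $c$, with probability $1-N^{-c}$, no item is overestimated by more than $\Delta_k$. Count Sketch gives this guarantee with $O(k\log^2N)$ bits. For $\delta\ge N^{-c}$, a further $O(k\log(k/\delta)\log\log N)$ bits make all errors at most $\Delta_k$ in absolute value with probability $1-\delta$.

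When $k$ exceeds a fixed power of $\log N$, the first memory bound is optimal for $k\le N^{0.99}$, and the second for $k/\delta\le N^{1/\log\log N}$. Updates take amortized polylogarithmic time.

## 1 INTRODUCTION

### 1.1 Background and Motivation

Frequency estimates should be unbiased, so that errors cancel when estimates are added. Their errors should also be small simultaneously, because a search for large estimates selects the items with the worst errors.

Li et al. [1] give the first property with $O(k)$ words. Their main results (Theorems 5.1–5.3) state that WavingSketch is unbiased, that its variance is at most the squared frequency mass of the other items in the bucket, and that one given error is $O(\|f\|_2/\sqrt k)$ with probability $1-1/e$.

The usual route to the second property is repetition, which multiplies the memory by a logarithm. Clipping the estimates costs no memory but introduces bias. We obtain both properties at the scale

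$$\Delta_k=\Big(\frac1k\sum_{i>k}f_{(i)}^2\Big)^{1/2}\le\frac{\|f\|_2}{\sqrt k},$$

where $f_{(1)}\ge f_{(2)}\ge\cdots$ are the sorted frequencies.

### 1.2 Our Proposed Approach

We keep WavingSketch's division into a Heavy Part and signed Waving Counters, but use the counters differently.

We cut the stream into $O(\log N)$ epochs with independent signs. A finished epoch is rounded, without bias, to $O(1)$ bits per counter on average, so all epochs together cost as much as one array of ordinary counters. The error of each item is now a martingale with small steps.

When an item's running estimate crosses a *barrier*, we stop its martingale and send its later arrivals to another layer. Stopping bounds the estimate and preserves the mean. Little frequency mass crosses the barrier, so the next layer can have half the memory and half the error.

### 1.3 Contributions

Fix $c>0$. For every insertion-only stream fixed in advance, we prove the following.

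- With $O(k\log N)+\log^{O(1)}N$ bits, including hash seeds, every estimate is exactly unbiased and has variance at most $\Delta_k^2$. With probability $1-N^{-c}$, all items satisfy $-\Delta_k\le\hat f_j\le f_j+\Delta_k$ (Theorems 5.2 and 5.5).
- For $N^{-c}\le\delta\le1/2$, a further $O(k\log(k/\delta)\log\log N)$ bits give $\Pr[\|\hat f-f\|_\infty>\Delta_k]\le\delta$ and
$$\mathbb E\hat f=f,\qquad \mathbb E\max_j(\hat f_j-f_j)^2\le\Delta_k^2$$
(Theorem 5.6). The maximum over items thus moves inside the variance bound.

The additive term has a large exponent, so the memory savings require $k\ge\log^CN$ for a large constant $C$. Unlike WavingSketch, our sketch does not have constant update time. The results are theoretical, and we report no experiments.

## 2 RELATED WORK

### 2.1 Unbiased Estimation

The median estimate of Count Sketch [2] is unbiased when the signs are fully random and the number of rows is odd. It bounds all errors by $\Delta_k$ with $O(k\log N)$ words. Sharper tail and variance analyses appear in [3, 4].

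Unbiased sample-and-hold [5, 6] never overestimates by much, but its error scale is $\|f\|_1/k$. Unbiased Space Saving [7] also has $\ell_1$-type error. The Double-Anonymous Sketch [8] separates selection from estimation to keep reported items unbiased, and we use the same separation.

### 2.2 Finding Frequent Items

BPTree [9] achieves the $\ell_2$ tail guarantee with $O(k\log(k/\delta))$ words and makes no claim of unbiasedness. We know no better published bound for arbitrary arrival order. Finding $\ell_2$ heavy hitters with $O(k)$ words was known for random order [10] and partially random order [11], for restricted $k$. With deletions, order $k\log N$ words are necessary [12].

### 2.3 Borrowed Techniques

Freezing coordinates at a barrier and recursing resembles the Lovett–Meka walk [13] and the iterated truncation used for Kashin representations [14]. Geometrically shrinking layers appear in [15], and our rounding is that of QSGD [16].

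The Heavy Part combines sample-and-hold with the counter decay of [17, 18]. Jayaram, Woodruff and Zhou [19] prune sampled counters by age to find $\ell_2$ heavy hitters. Appendix A measures level sets by subsampling, as in [20]. Appendix B builds on the hash-scheduled sampling and short fingerprints of [10, 11].

## 3 THE BARRIERSKETCH ALGORITHM

**Notation.** Let $\lambda=\lceil\log_2N\rceil$, with $N$ large. A word has $O(\lambda)$ bits. "Whp" means with failure probability $N^{-c'}$, where the constant $c'$ is large enough for all our polynomially many events. Define

$$Q_\sigma(x)=\sum_j\min\{1,x_j^2/\sigma^2\}.$$

If $\Delta_k>0$, then $Q_{\Delta_k}(f)\le2k$.

Let $d=2^{4D}$, with $D$ an integer, be of order $\lambda^{c_1}$ for a large constant $c_1$. Thus $d^{1/4}$ dominates every fixed power of $\lambda$ used inside a bucket. We assume $d\le k\le N$; raising $k$ to $d$ costs $\lambda^{O(1)}$ bits. Scales $\sigma$ and capacities $\kappa$ are powers of two, with $d^{1/4}\le\kappa=O(d)$.

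Hash functions are $d^2$-wise independent, with ranges whose sizes are powers of two. Different components of a bucket use independent seeds, and all buckets share these seeds. We use three standard facts.

- **(F1)** A sum $X$ of $\Theta(\lambda)$-wise independent variables in $[0,b]$ satisfies $|X-\mathbb EX|\le\mathbb EX/2+O(b\lambda)$ whp [21].
- **(F2)** For $\Theta(\lambda)$-wise independent signs, $|\sum_j\xi_jx_j|=O(\sqrt\lambda\|x\|_2)$ whp, by Khintchine's inequality.
- **(F3)** Whp, an AMS sketch [22] of $O(\lambda)$ words estimates $\|x\|_2^2$ within a factor $1\pm1/3$, and a Count Sketch [2] of $O(n\lambda)$ words has all errors at most $\Delta_n(x)$.

### 3.1 Data Structure

**Heavy Part $(\sigma,\kappa)$.** This component decides online to *hold* certain IDs, and counts their later arrivals exactly. It passes all other arrivals on. These form its *light vector* $g$. Appendix A proves the following lemma.

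**Lemma 3.1.** *There is a Heavy Part of $O(\kappa)$ words with the following behavior on inputs $y$ with $Q_\sigma(y)\le\kappa$. If $\sigma\le1$, then $g=0$. Otherwise there are independent geometric variables $G_j$ of mean $\sigma$ such that, whp:*

1. *$g_j\le2\sigma+G_j$ for all $j$, and $\|g\|_\infty=O(\lambda\sigma)$;*
2. *$\|g\|_2^2\le C_0\kappa\sigma^2$, where $C_0$ is a constant power of two;*
3. *at most $\kappa/8$ IDs have $g_j>6\sigma$.*

**Waving Part $(\sigma,\kappa)$.** Let $w=\Theta(\lambda^3)$ be a power of two. Hash the IDs into $\kappa/w$ groups. Each group cuts its stream into *epochs*. It runs an AMS sketch on all its arrivals in the current epoch, and closes the epoch when the estimate reaches $w\sigma^2/\lambda$.

Each epoch of each group has counters $Z_1,\dots,Z_w$ with their own sign functions $\xi_1,\dots,\xi_w$. An arrival of an *active* ID $j$ is *absorbed*: it adds $\xi_b(j)$ to $Z_b$ for every $b$. An arrival of an inactive ID *overflows* to the next component.

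When an epoch closes, set $\eta=\max\{1,\lceil\|Z\|_1/w\rceil\}$. Round each counter independently to an adjacent multiple of $\eta$, preserving its mean. The estimate of epoch $e$ is

$$\hat x_{e,j}=\frac1w\sum_b\xi_b(j)Z_b,$$

using unrounded counters if the epoch is still open.

Let $Y_j$ be the sum of $\hat x_{e,j}$ over the epochs in which $j$ was active. All IDs start active. An ID becomes permanently inactive if $|Y_j|>B\sigma$ when an epoch closes, where $B$ is a large constant. After a sufficiently large $O(\lambda)$ number of epochs, all IDs of the group become inactive. Activity is not stored; it is recomputed from the closed epochs.

**Cascade $(\sigma,\kappa)$.** A *layer* is a Heavy Part whose light stream feeds a Waving Part with the same parameters. A cascade has $R=\lceil\frac12\log_2\kappa\rceil$ layers, with parameters $(2^{-r}\sigma,2^{-r}\kappa)$ for $0\le r<R$. The overflow of each layer feeds the next.

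The last overflow feeds a *single counter* $Z$, which adds $\xi(j)$ for each arrival of $j$ and has estimate $\xi(j)Z$. The cascade's estimate for $j$ is the sum of this estimate, the held counts of $j$, and the values $Y_j$ of all layers.

**Buckets.** A front table counts the first $2k$ distinct IDs exactly. All other IDs are hashed into $l=\Theta(k/d)$ buckets.

A bucket has a current scale $\sigma$, initially 1. For every possible scale it maintains an estimate $\tilde Q_\sigma$ of $Q_\sigma$ on its whole stream, satisfying $Q_\sigma\le\tilde Q_\sigma=O(Q_\sigma+1)$ whp (Lemma A.1).

The period with scale $\sigma$ is *phase* $\sigma$. It has a *top* Heavy Part $(\sigma,d)$, whose light vector we call $g^\sigma$. This light stream is copied to a single counter and to $D$ cascades. Cascade $i$, for $0\le i<D$, has parameters $(2^i\sigma,\,C_0d4^{-i})$.

### 3.2 Operations of BarrierSketch

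**Insertion.** An arrival not counted in the front table goes to its bucket and updates the estimates $\tilde Q$. The bucket then doubles $\sigma$ while $\tilde Q_\sigma>d$ and $\sigma$ is below its number of arrivals. Finally, the arrival enters the current top Heavy Part.

**Doubling.** Freeze the cascades and the single counter of the old phase. Replay the counts held by its top Heavy Part as the first arrivals of the new phase, and discard that Heavy Part.

The *age* of a phase is the number of doublings since it began. Its cascade $i$ is deleted when its age exceeds $4i+3$.

**Unbiased Estimation.** Let $\tilde f_j$ be the count of $j$ in the front table or the current top Heavy Part, or 0 if there is none. For an ID in the front table, return $\tilde f_j$. Otherwise return

$$\hat f_j=\tilde f_j+\sum_\sigma\hat g_j^\sigma .$$

For a phase of age $A<4D$, the estimate $\hat g^\sigma_j$ comes from cascade $\lfloor A/4\rfloor$. For an older phase it comes from the single counter. By construction, $f_j=\tilde f_j+\sum_\sigma g_j^\sigma$.

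**Two-Sided Version.** In each phase $\sigma\ge2$, we append the following component to the top Heavy Part. Its held counts are treated as part of that Heavy Part, and $g^\sigma$ denotes what it passes on. Appendix B proves the lemma.

**Lemma 3.2.** *Let $\kappa=C_0d$ and let $L=O(\lambda)$ be a positive integer. There is a Fingerprint Part of $O(d\lambda+dL\log\lambda)$ bits that holds IDs and passes arrivals on as a Heavy Part does. If $\sigma\ge2$ and its input satisfies $\|y\|_2^2\le\kappa\sigma^2$, it passes at most $22\sigma$ arrivals of every ID, except with probability $\kappa e^{-L}+N^{-c'}$.*

## 4 APPLICATIONS

### 4.1 Finding Frequent Items

Select $k$ IDs with the largest held counts $\tilde f_j$, and report their estimates $\hat f_j$. By Theorem 5.2, the estimates are unbiased even conditional on the selected set. Li et al. [1, §3.2] note that they cannot prove unbiasedness for their top-$k$ report. In the two-sided version, with probability $1-\delta$, every selected ID has frequency at least $f_{(k)}-\Delta_k$.

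### 4.2 Finding Heavy Changes

Use one two-sided sketch for each of two periods. The differences $\hat f'_j-\hat f''_j$ are unbiased. With probability $1-2\delta$, all their errors are at most $\Delta_k(f')+\Delta_k(f'')$.

## 5 MATHEMATICAL ANALYSIS

### 5.1 Proof of Unbiasedness

Let $x_e$ be the frequency vector absorbed in epoch $e$ of a group.

**Lemma 5.1.** *Condition on the input of a Waving Part, its group hash, its AMS seeds, and the earlier epochs. Then $x_e$ is fixed, and for every ID $j$ of the group,*
$$\mathbb E\hat x_{e,j}=x_{e,j},\qquad \operatorname{Var}\hat x_{e,j}\le2\|x_e\|_2^2/w.$$

*Proof.* The epoch boundaries depend only on the input, the group hash and the AMS seeds. Activity depends only on earlier epochs. Hence $x_e$ is fixed. Before rounding,

$$\hat x_{e,j}-x_{e,j}=\frac1w\sum_b\sum_{i\ne j}\xi_b(j)\xi_b(i)x_{e,i}.\tag{1}$$

This has mean zero and variance at most $\|x_e\|_2^2/w$.

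Given the signs, the rounding errors are independent and have mean zero. They vanish if $\eta=1$. Otherwise each has variance at most $\eta^2/4\le(\|Z\|_1/w)^2\le\|Z\|_2^2/w$. The expectation of the last expression is $\|x_e\|_2^2$, so rounding adds at most $\|x_e\|_2^2/w$ to the variance. ∎

**Theorem 5.2.** *In both versions, $\mathbb E[\hat f_j\mid\tilde f]=f_j$ for every $j$.*

*Proof.* In a Waving Part, let $a_j$ be the number of absorbed arrivals of $j$. Then

$$Y_j-a_j=\sum_e\mathbf 1[j\text{ is active in }e]\,(\hat x_{e,j}-x_{e,j}).\tag{2}$$

By Lemma 5.1, this is a sum of boundedly many martingale differences, so it has mean zero.

The input of a layer does not depend on that layer or on later ones. Each arrival in a cascade is held, absorbed, or sent to the single counter, and the single counter is unbiased. Thus a cascade is unbiased on every fixed input.

Now condition on the bucket hash, the estimates $\tilde Q$, and the top Heavy Parts. This fixes $\tilde f$, every $g^\sigma$, and the component used for each phase. The randomness of those components is independent of the conditioning, so $\mathbb E\hat g_j^\sigma=g_j^\sigma$. No success event was used. ∎

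### 5.2 Variance and Error Bound

**Lemma 5.3.** *Suppose a layer $(\sigma,\kappa)$ has input $y$ with $Q_\sigma(y)\le\kappa$. Whp, its overflow $y'$ satisfies $Q_{\sigma/2}(y')\le\kappa/2$, and for all $j$,*
$$-O(\sigma)\le Y_j\le a_j+O(\sigma).$$

*Proof.* For $\sigma\le1$ the Waving Part receives nothing. Otherwise fix a light vector $g$ satisfying Lemma 3.1.

*Epochs.* Each $g_j^2$ is $O(\lambda^2\sigma^2)$. By (F1), whp every group has squared mass $O(w\sigma^2+\lambda^3\sigma^2)=O(w\sigma^2)$. Whp the AMS sketches are accurate on every interval of their streams. Condition on a group hash and AMS seeds with these properties.

Let $z_e\ge x_e$ count all arrivals of a group in epoch $e$. One arrival changes $\|z_e\|_2$ by at most 1. Hence $\|z_e\|_2^2=O(w\sigma^2/\lambda)$, with a matching lower bound for closed epochs. Since the vectors are nonnegative,

$$\sum_e\|z_e\|_2^2\le\Big\|\sum_ez_e\Big\|_2^2=O(w\sigma^2).\tag{3}$$

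So there are $O(\lambda)$ epochs, and the limit on their number is not reached.

*Steps.* By (F2), the sum (1) is $O(\sqrt{\lambda/w}\,\|x_e\|_2)=O(\sigma)$ in absolute value whp.

Before rounding, the $|Z_b|$ are independent, have means at most $\|x_e\|_2$, and are $O(\sqrt\lambda\|x_e\|_2)$ whp. Applying (F1) after truncation gives $\eta=O(1+\|x_e\|_2)$. By Hoeffding's inequality, rounding changes $\hat x_{e,j}$ by $O(\eta\sqrt{\lambda/w})=O(\sigma)$ whp.

Thus $|\hat x_{e,j}-x_{e,j}|=O(\sigma)$ for all $e$ and $j$. Before its last active epoch, $j$ has $|Y_j|\le B\sigma$. Adding that epoch gives the stated bounds on $Y_j$.

*Overflow.* An ID with $g_j\le6\sigma$ becomes inactive only if a partial sum of (2) exceeds $(B-6)\sigma$ in absolute value. By Lemma 5.1 and (3), this martingale has variance $O(\sigma^2)$. Kolmogorov's maximal inequality bounds the probability by $O(B^{-2})$.

Let $X$ be the sum of $g_j^2/\sigma^2$ over the inactive IDs with $g_j\le6\sigma$. Then $\mathbb EX=O(\kappa/B^2)$. The groups contribute independently, each at most $O(w)$. By (F1), whp

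$$X=O(\kappa/B^2+w\lambda)\le\kappa/16$$

for large $B$. At most $\kappa/8$ IDs have $g_j>6\sigma$. Therefore $Q_{\sigma/2}(y')\le\kappa/8+4X\le\kappa/2$. ∎

**Lemma 5.4.** *Suppose a cascade $(\sigma,\kappa)$ with $\kappa\ge\sqrt d$ has input $y$ with $Q_\sigma(y)\le\kappa$. Whp its estimates satisfy $-O(\sigma)\le\hat y_j\le y_j+O(\sigma)$ for all $j$.*

*Proof.* Every layer has capacity at least $\sqrt\kappa\ge d^{1/4}$. By induction, Lemma 5.3 applies to each layer, and the terms $O(2^{-r}\sigma)$ sum to $O(\sigma)$. The held and absorbed counts of $j$ are nonnegative and sum to at most $y_j$.

The last overflow is dominated by the last light vector. Its squared norm is therefore $O(8^{-R}\kappa\sigma^2)=O(\sigma^2/\sqrt\kappa)$. By (F2), the single counter has absolute value $O(\sigma)$. ∎

**Theorem 5.5.** *Fix $c>0$. BarrierSketch uses $O(k\log N)+\log^{O(1)}N$ bits in the worst case and amortized $\log^{O(1)}N$ time per update. On every insertion-only stream of at most $N$ IDs from $[N]$, fixed in advance:*

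1. *$\mathbb E\hat f_j=f_j$ and $\operatorname{Var}\hat f_j\le\Delta_k^2$ for every $j$;*
2. *with probability at least $1-N^{-c}$, all $j$ satisfy $-\Delta_k\le\hat f_j\le f_j+\Delta_k$;*
3. *$\Pr[\hat f_j<f_j-t\Delta_k]\le e^{-t}+N^{-c}$ for every $j$ and $t\ge1$.*

*Proof.* Write $\Delta=\Delta_k$. It suffices to prove the error bounds up to constant factors, because we can run the sketch with $Ck$ in place of $k$ and $\Delta_{Ck}\le\Delta_k/\sqrt C$. If there are at most $2k$ distinct IDs, the answers are exact. Otherwise $\Delta>1$.

*Scales.* Since $Q_\Delta(f)\le2k$, (F1) shows that whp every bucket has $Q_\Delta\le3k/l+O(\lambda)$. For a suitable constant in $l$, it follows that $\tilde Q_\sigma\le d$ whenever $\sigma\ge\Delta$. So every scale used is below $2\Delta$.

Throughout phase $\sigma$, the prefix processed by the bucket has $Q_\sigma\le d$. This follows either from $\tilde Q_\sigma\le d$ or from $\sigma$ being at least the number of arrivals. The input of the phase, including replayed counts, is dominated by that prefix. Hence Lemma 3.1 gives $\|g^\sigma\|_2^2\le C_0d\sigma^2$, and Lemma 5.4 applies to every cascade.

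*Errors.* Let $\sigma_*$ be the bucket's final scale. A phase of age $A<4D$ contributes an error allowance of $O(2^{A/4}2^{-A}\sigma_*)$ in Lemma 5.4. For an older phase, (F2) gives

$$|\hat g^\sigma_j|=O(\sqrt{\lambda d}\,\sigma)\le d\,2^{-A}\sigma_*.$$

Both series sum to $O(\sigma_*)$. Thus there is an event $\mathcal E$ of high probability on which Lemma 3.1 holds in every phase and

$$\tilde f_j-O(\Delta)\le\hat f_j\le f_j+O(\Delta)\quad\text{for all }j.\tag{4}$$

This proves statement 2.

Lemma 3.1 gives $\Pr[\mathcal E,\ g_j^\sigma>(3+t)\sigma]\le e^{-t}$. Let $\bar\sigma$ be the largest power of two below $2\Delta$. Apply this bound with $t+a$ in place of $t$ at scale $2^{-a}\bar\sigma$, and sum over $a\ge0$:

$$\Pr\big[\mathcal E,\ f_j-\tilde f_j>C'(1+t)\Delta\big]\le2e^{-t}.$$

Together with (4), this proves statement 3 and shows $\mathbb E[(\hat f_j-f_j)^2\mathbf 1_{\mathcal E}]=O(\Delta^2)$.

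Every rounded counter has absolute value at most three times the number of arrivals it absorbed. Hence $|\hat f_j-f_j|\le4N$ always, and the complement of $\mathcal E$ contributes $o(1)$ to the variance. With Theorem 5.2, this proves statement 1.

*Memory.* A closed epoch consists of $\eta$ and $w$ integers $Z_b/\eta$ whose absolute values sum to at most $2w$. In signed unary it takes $O(w)$ bits. A group therefore takes $O(w)$ words, including its open epoch and AMS sketch. So a layer or cascade of capacity $\kappa$ takes $O(\kappa)$ words.

At most $4i+4$ copies of cascade $i$ exist at once. A bucket therefore takes

$$O\Big(d+\sum_i(4i+4)\,d\,4^{-i}\Big)=O(d)$$

words. The buckets and front table take $O(k)$ words, and the shared seeds take $\lambda^{O(1)}$ bits.

*Time.* Each arrival is replayed $O(\lambda)$ times, and each operation touches one bucket of polylogarithmic size. A bucket with $n$ arrivals has scale at most $2n$, so its clocks (Appendix A) tick $n\lambda^{O(1)}$ times in total. ∎

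**Theorem 5.6.** *In the setting of Theorem 5.5, let $N^{-c}\le\delta\le1/2$. The two-sided version uses*
$$O\big(k\log N+k\log(k/\delta)\log\log N\big)+\log^{O(1)}N$$
*bits. It retains the guarantees of Theorem 5.5 and satisfies $\mathbb E\|\hat f-f\|_\infty^2\le\Delta_k^2$. With probability at least $1-\delta$, all $j$ satisfy*
$$|\hat f_j-f_j|\le\Delta_k\quad\text{and}\quad0\le f_j-\tilde f_j\le\Delta_k.$$

*Proof.* The Fingerprint Parts only decrease the light vectors of the top Heavy Parts, so the preceding proof still applies.

Take $L=\Theta(\log(k/\delta))$ with a large constant. By Lemma 3.2 and a union bound over buckets and phases, all $g_j^\sigma$ are at most $22\sigma$, except with probability $O(k\lambda e^{-L})+N^{-\Omega(c')}$. Together with the failure of $\mathcal E$, this is at most $\min\{\delta,\lambda^{-2}\}$.

Outside these failures, $f_j-\tilde f_j=O(\Delta)$, and (4) bounds every error by $O(\Delta)$. On $\mathcal E$ alone, all errors are $O(\lambda\Delta)$ by Lemma 3.1. They are always at most $4N$. Hence $\mathbb E\|\hat f-f\|_\infty^2=O(\Delta^2)$. Rescaling $k$ finishes the proof. ∎

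**Optimality.** If a stream has $k$ distinct IDs, then $\Delta_k=0$. An unbiased estimator with variance at most $\Delta_k^2$ must then recover those IDs with probability 1. This needs $\log_2\binom Nk=\Omega(k\log(N/k))$ bits, which matches both theorems in the ranges stated in the abstract.

## 6 CONCLUSION

On insertion-only streams, for $k$ above a fixed power of $\log N$, exact unbiasedness and a simultaneous bound on all overestimates fit in $O(k)$ words. A simultaneous two-sided bound fits in the same space when $k/\delta\le N^{1/\log\log N}$. We have not removed the additive polylogarithmic term or obtained constant update time.

## A THE HEAVY PART

Each component in the appendices has a fixed memory allowance. If it would exceed the allowance, it stops holding new IDs. We analyze the unrestricted process and show that whp it stays within the allowance. The letter $m$ ranges over powers of two.

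### A.1 Meters

A *detector* with threshold $m$ and capacity $n$ is a Count Sketch of $O(n\lambda)$ words. It reports an arrival if the estimate of its ID is at least $3m/4$. If $Q_m\le n$, then $\Delta_{25n}\le m/5$. So whp it reports every arrival whose running count is at least $m$, and none whose running count is below $m/2$.

Put $n_m(x)=|\{j:x_j\ge m\}|$ and $\Phi_m=n_m+Q_m/\lambda$.

**Lemma A.1.** *A meter of $\lambda^{O(1)}$ bits, excluding seeds and with exponent independent of $c_1$, returns whp estimates satisfying*
$$Q_m\le\tilde Q=O(Q_m+1),\qquad\Phi_m\le\tilde\Phi=O(\Phi_{m/2}+1).$$

*Proof.* For each dyadic rate $\rho\le1$, down to about $1/(40N)$, sample IDs at rate $\rho$. The sample's value of $Q_m$ has mean $\rho Q_m$ and variance at most $\rho Q_m$.

If $\rho Q_m\le1/40$, Markov's inequality shows that the sample's squared norm is below $m^2/4$ with probability at least $0.9$. If $\rho Q_m\ge40$, Chebyshev's inequality shows that it is at least $m^2$ with probability at least $0.9$. AMS sketches and a majority of $O(\lambda)$ trials distinguish these cases whp. Set $\tilde Q=40/\rho_*$, where $\rho_*$ is the largest rate that answers "small".

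At each rate, also run a detector of capacity $\lambda^3$ on an independent sample, and list up to $4\lambda^3$ distinct reported IDs. Use the largest $\rho$ with $\rho\tilde Q\le\lambda^2$. By (F1), this sample is within the detector's capacity. The list size $V$ lies between the sample's values of $n_m$ and $n_{m/2}$.

If $\rho=1$, return $V+\tilde Q/\lambda$. Otherwise $1/\rho\le2\tilde Q/\lambda^2$. By (F1), returning $2V/\rho+C\tilde Q/\lambda$ gives both bounds, for a large constant $C$. ∎

### A.2 The Clock

A clock gives each arrival $u$ a nondecreasing stamp $\tau(u)$. It advances in *ticks* of length $1/P$, where $P=4^S\le4\lambda^8$. Let $x(u,a)$ count the arrivals $t\le u$ with $\tau(t)\ge\tau(u)-a$.

**Lemma A.2.** *Let $\sigma\ge2$. Suppose either that $S=0$ and $Q_\sigma(y)\le\kappa$, or that $\|y\|_2^2\le\kappa\sigma^2$. There is a clock of $O(\kappa)$ words, with stamps in $[0,\sigma)$, such that whp every $u$ satisfies*
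$$\Psi(u):=\sum_{s=0}^S\sum_{m\le\sigma}2^s\,m\,\Phi_m\big(x(u,256m4^{-s})\big)=O(\kappa\sigma).$$

*Proof.* For each $(s,m)$, put $a=256m4^{-s}$. Start a meter at every multiple of $a$ and keep it for time $2a$, reusing one seed. The oldest current meter covers the last $a$ time units. Whp the meters are correct on all intervals of the input, so choosing intervals adaptively is harmless.

Before stamping an arrival, tick while $\sum_{s,m}2^sm\tilde\Phi>C\kappa\sigma$, using the oldest meters. Refuse any tick that would reach time $\sigma$. One arrival adds $O(2^S\sigma)=O(\kappa\sigma)$ to $\Psi$. It therefore suffices to show that no tick is refused.

Let $x_j$ be the count of $j$ in the meter for $(s,m)$ at a given tick. Summing over ticks gives $\sum x_j/P\le2ay_j$. The contribution of $j$ to $m\Phi_{m/2}$ is at most

$$x_j\big(2\cdot\mathbf 1[m\le2y_j]+4y_j/(m\lambda)\big).$$

Its total contribution, weighting each tick by its length, is therefore at most

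$$512\,y_j\sum_s2^{-s}\sum_m\big(2m\,\mathbf 1[m\le2y_j]+4y_j/\lambda\big)=O(y_j^2).$$

The meters' additive errors contribute $O(\kappa\sigma)$ at each tick. Under the first hypothesis, so do the at most $\kappa$ IDs with $y_j\ge\sigma$, and we set them aside. The remaining IDs have $\sum y_j^2\le\kappa\sigma^2$ and contribute $\Omega(C\kappa\sigma)$ at each tick. The total elapsed time is thus $O(\sigma/C)<\sigma/2$ for large $C$. ∎

### A.3 Probes

A *probe* started at arrival $t$ stores its ID, its stamp, and a count, initially 1. At each later arrival $u$, it is dropped if $\tau(u)-\tau(t)$ exceeds its count. Otherwise its count increases if the IDs match. It *succeeds*, and is removed, when the count reaches a prescribed *target* of at most $\sigma$.

Call $t$ *live at $u$* if $\tau(u)-\tau(t)\le n\le\sigma$, where $n$ counts the occurrences of its ID in $[t,u]$. Every stored probe was started at a live arrival. Grouping by $n\in[m,2m)$ shows that the number of live arrivals is at most

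$$\sum_{m\le\sigma}m\,n_m(x(u,2m))\le\Psi(u)=O(\kappa\sigma).\tag{5}$$

Consider a *run* $t_1<\dots<t_n$ of consecutive occurrences of one ID. Call $t_\nu$ *$\gamma$-good* if $\tau(t_{\nu+i})-\tau(t_\nu)\le\gamma i$ for all $0\le i\le n-\nu$. A probe with target $b$ started at a 1-good $t_\nu$ succeeds whenever $\nu+b-1\le n$.

**Lemma A.3.** *In a run spanning time $T$, at most $T/\gamma$ occurrences are not $\gamma$-good.*

*Proof.* Take the first bad index $\nu$ and a witness $i$. Cover the indices $\nu,\dots,\nu+i-1$, and continue from $\nu+i$. Each step covers $i$ indices and uses more than $\gamma i$ time, and these time intervals do not overlap. ∎

### A.4 Proof of Lemma 3.1

If $\sigma\le1$, there are at most $\kappa$ distinct IDs, and we count all of them exactly.

Otherwise run the clock with $S=0$. At every arrival, start a probe with target $\sigma$ with probability $1/\sigma$. Hold an ID when one of its probes succeeds. The clock and probes see all arrivals, including those of held IDs, so the clock is independent of the coins.

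By (5) and (F1), whp there are always $O(\kappa)$ probes. Only IDs with $y_j\ge\sigma$ are held, and there are at most $\kappa$ of them.

Fix the clock. By Lemma A.3, at most $\sigma$ occurrences of $j$ are not 1-good. Let $G_j$ be the index of the first head among the coins of its 1-good occurrences, adding imaginary coins if necessary. Then $g_j\le2\sigma+G_j$, and whp every $G_j$ is $O(\lambda\sigma)$. This proves statement 1.

IDs with $y_j<\sigma$ contribute at most $\kappa\sigma^2$ to $\|g\|_2^2$. For the other IDs, apply (F1) to the truncated variables $(2\sigma+G_j)^2$. Their sum is $O(\kappa\sigma^2+\lambda^3\sigma^2)$, which proves statement 2. Finally, $\Pr[G_j>4\sigma]\le e^{-4}$, so (F1) proves statement 3. ∎

## B THE FINGERPRINT PART

This appendix proves Lemma 3.2.

### B.1 Construction

Run the clock with $P=4^S\in[\lambda^8,4\lambda^8]$, and condition on Lemma A.2. Using independent hash functions, give each ID $LP$ *looks*, each uniform among the $P\sigma$ ticks. A set of $n$ ticks contains a look of a given ID with probability at most $Ln/\sigma$.

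There are levels $m=1,2,4,\dots,\sigma$. Level $m$ has a fingerprint function $\varphi_m$ with range $d^6$, and tables $T_{m,v}$ for $v\ge0$. Table $T_{m,v}$ exists during the time interval $[4mv,4mv+8m)$.

*Inserting* $j$ at level $m$ adds the key $\varphi_m(j)$, with value 0, to the newest table unless it is already there. Inserting at level $2\sigma$ means holding the ID.

Let $q_m=\min\{1,\Lambda/m\}$, where $\Lambda=\Theta(\lambda)$ is a sufficiently large power of two. Each arrival, including those of held IDs, is processed at all levels in increasing order. For an arrival of $j$ at level $m$, apply three rules.

1. **Trigger.** Partition the ticks into aligned *blocks* of $m$ ticks. For the current block, run a detector with threshold $m$ and capacity $O(\kappa/\lambda^2)$ on the IDs having a look in that block. If it reports this arrival, insert $j$ at level $m$.
2. **Probe.** If $j$ has a look within time $5m$ and $\varphi_m(j)$ is in a current level-$m$ table, start a probe with probability $q_m$. Its target is $\lceil m/P\rceil$.
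3. **Token.** When such a probe succeeds, increment the value of $\varphi_m(j)$ in each current level-$m$ table containing it, saturating at $q_mm$. If one of these values is $q_mm$, insert $j$ at level $2m$.

The $s=S$ terms of $\Psi$ show that a block has $Q_m=O(\lambda\kappa\sigma/(m\sqrt P))$. Restricting to IDs with a look in the block gives, by (F1),

$$Q_m=O(\lambda L\kappa/\sqrt P+\lambda)=O(\kappa/\lambda^2).$$

So whp all detectors are correct. Together they occupy $O(\kappa)$ words.

### B.2 Frequent IDs Are Held

Let $y_j>22\sigma$, and consider the run of its first $22\sigma$ occurrences. By Lemma A.3, at least $2\sigma$ of the first $6\sigma$ are $\frac14$-good. Mark these.

Call a block of $m\le\sigma$ ticks *dense* if it contains at least $m$ marked occurrences. The maximal dense blocks are disjoint and cover all marked occurrences. One of size $m<\sigma$ contains fewer than $2m$ of them, since its parent is not dense. So the dense blocks cover at least $\sigma$ ticks.

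With probability at least $1-e^{-L}$, some dense block contains a look of $j$. If its size is $m_0$, then $j$ is inserted at level $m_0$ at the block's $m_0$-th marked occurrence $t_\nu$.

We claim that whp, for each $m\ge m_0$, the ID is inserted at level $m$ at one of $t_\nu,\dots,t_{\nu+8m}$. Assume this for $m$. The run $t_{\nu+8m+1},\dots,t_{\nu+16m}$ lies within time $4m$ of $t_\nu$. Throughout it, the inserted key exists and $j$ has a look within time $5m$.

By Lemma A.3, at least $4m$ occurrences of this run are 1-good. At least $3m$ of these are early enough for a probe to succeed within the run. Whp at least $q_mm$ of them start probes. Their tokens insert $j$ at level $2m$, proving the claim.

Thus $j$ is held by occurrence $\nu+16\sigma\le22\sigma$. At most $\kappa$ IDs have $y_j>22\sigma$, which gives the stated failure probability.

### B.3 Memory

**Collisions.** Let $J_{m,v}$ consist of the IDs having both a look and at least $m/(2P)$ occurrences in the time interval $[4mv-6m,4mv+14m]$. It includes every ID that is inserted into $T_{m,v}$ or produces a level-$m$ token while that table exists. It does not depend on the fingerprints.

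This interval has $Q_m=O(\lambda\kappa\sigma/m)$. So $O(P^2\lambda\kappa\sigma/m)$ IDs have enough occurrences, and each has a suitable look with probability $O(LPm/\sigma)$. By (F1), whp $|J_{m,v}|\le d^2$.

Call two IDs *rivals at level $m$* if they share a set $J_{m,v}$. An ID lies in $O(LP)$ such sets, so it has at most $d^3$ rivals at each level. Call it *tainted* if, at some level, it has the same fingerprint as a rival.

Fix a set $J$ of at most $d^2$ IDs, independent of the fingerprints. If $2\lambda$ of them collide with rivals at a given level, the collisions contain a forest of $\lambda$ edges incident to $J$. There are at most $d^{5\lambda}$ possible forests, and each occurs with probability $d^{-6\lambda}$. Hence whp every $J_{m,v}$ contains only $O(\lambda^2)$ tainted IDs.

**Tables.** Whp, for every level $m$, any run of fewer than $m/4$ occurrences starts fewer than $q_mm$ probes at that level. An untainted ID uses only keys and tokens that it produced itself. Therefore, its insertion at level $m\le\sigma$ traces back through its own insertions to a trigger block within the preceding time $9m$. It also has at least $m/8$ occurrences in that period.

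Fix an arrival $u$, and put $x=x(u,17m)$ and $\mu=\max\{1,m/8\}$. An untainted ID inserted into a current level-$m$ table has $x_j\ge\mu$. It also has a look in a block of some size $m_0\le m$ that contains at least $m_0/2$ of the occurrences counted by $x_j$.

The union of all such blocks depends only on the clock. It has at most $2x_j$ ticks, and at most $O(Pm)$ ticks. So the probability of a look there is $O(L/\sigma)\min\{x_j,Pm,\sigma\}$. For $x_j\ge\mu$,

$$\min\{x_j,Pm,\sigma\}\le8\sum_{s\le S:\ 4^s\mu\le\sigma}4^s\mu\,\mathbf 1[x_j\ge4^s\mu].$$

We have $17m\le256\mu$, and each $\mu$ comes from at most four levels. Summing the right side over $j$ and $m$ therefore gives $O(\Psi(u))=O(\kappa\sigma)$.

By (F1), and including the tainted IDs, whp the current tables have received $O(\kappa L)$ distinct pairs of an ID and a table. Each entry takes $O(\log\lambda)$ bits.

Every held ID lies in $J_{\sigma,0}$. Each untainted one has $y_j\ge\sigma/4$. So at most $16\kappa+O(\lambda^2)$ IDs are held.

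**Probes.** Probes at levels $m\le P$ succeed immediately. Fix $m>P$ and an arrival $u$. A stored probe began at a live arrival whose current count is below $m/P$. Each ID has at most $m/P$ such arrivals, and by (5) there are $O(\kappa\sigma)$ in total.

Let $I$ be the IDs inserted, up to $u$, into level-$m$ tables that existed during the last $m$ time units. There are at most three such tables, so whp $|I|=O(\kappa L)$. The set $I$ does not depend on $\varphi_m$ or on the level-$m$ coins. Its members account for $O(\kappa Lm/P)$ of the arrivals in question.

Any other ID with a stored probe has a look within time $6m$ of $u$ and a fingerprint in $\varphi_m(I)$. By (F1), the first condition leaves $O(\kappa LPm)$ arrivals. Condition on the values of $\varphi_m$ on $I$. The second condition has probability $O(\kappa L/d^6)$, and by (F1) it leaves $O(\lambda m)$ arrivals.

Each remaining arrival starts a probe with probability at most $\Lambda/m$. So whp the level stores $O(\kappa L\lambda/P+\lambda^2)$ probes, and all levels together store $O(\kappa)$.

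The total memory is $O(\kappa\lambda+\kappa L\log\lambda)$ bits, as claimed. ∎

## REFERENCES

[1] J. Li, Z. Li, Y. Xu, S. Jiang, T. Yang, B. Cui, Y. Dai, G. Zhang. WavingSketch: An unbiased and generic sketch for finding top-k items in data streams. KDD 2020.

[2] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[3] G. Minton, E. Price. Improved concentration bounds for Count-Sketch. SODA 2014.

[4] K. G. Larsen, R. Pagh, J. Tětek. CountSketches, feature hashing and the median of three. ICML 2021.

[5] C. Estan, G. Varghese. New directions in traffic measurement and accounting. SIGCOMM 2002.

[6] E. Cohen, N. Duffield, H. Kaplan, C. Lund, M. Thorup. Sketching unaggregated data streams for subpopulation-size queries. PODS 2007.

[7] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. SIGMOD 2018.

[8] Y. Zhao, W. Han, Z. Zhong, Y. Zhang, T. Yang, B. Cui. Double-Anonymous Sketch: Achieving top-K-fairness for finding global top-K frequent items. SIGMOD 2023.

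[9] V. Braverman, S. Chestnut, N. Ivkin, J. Nelson, Z. Wang, D. Woodruff. BPTree: An ℓ₂ heavy hitters algorithm using constant memory. PODS 2017.

[10] M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS 2020.

[11] S. Velusamy, H. Yu. Optimally detecting uniformly-distributed ℓ₂ heavy hitters in data streams. arXiv:2509.07286.

[12] H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for Lp samplers, finding duplicates in streams, and related problems. PODS 2011.

[13] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. FOCS 2012.

[14] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Transactions on Information Theory, 2010.

[15] A. Gilbert, Y. Li, E. Porat, M. Strauss. Approximate sparse recovery: Optimizing time and measurements. STOC 2010.

[16] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS 2017.

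[17] J. Misra, D. Gries. Finding repeated elements. Science of Computer Programming, 1982.

[18] G. Manku, R. Motwani. Approximate frequency counts over data streams. VLDB 2002.

[19] R. Jayaram, D. Woodruff, S. Zhou. Streaming algorithms with few state changes. arXiv:2406.06821.

[20] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.

[21] M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. FOCS 1994.

[22] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. JCSS, 1999.
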